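# A Sharp Expansion for the Values of All Local Minima of a Perturbed Program under Linear Independence and the Standard Sufficiency Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under linear independence and the semistrong sufficiency condition, the local minima of a perturbed nonconvex program lie, near the reference solution, on finitely many smooth curves. How much of this remains under the standard second-order sufficiency condition? For $C^5$ data and linearly independent binding constraints, we prove that the value of every nearby local minimum, global or not, is within $O(\epsilon^{9/2})$ of one of finitely many polynomials of degree at most four in the parameter $\epsilon\ge0$. The exponent $9/2$ is best possible. The estimate fails for stationary points, and it fails if linear independence is weakened to uniqueness of the multiplier. The proof rests on a second-order Łojasiewicz inequality for cubic polynomials, with an exponent independent of the dimension.

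**Key Words.** Nonconvex programming, perturbation analysis, local minima, second-order sufficiency conditions, cubic polynomials, Łojasiewicz inequality.

## 1. Introduction

We study, for small $\epsilon\ge0$, the program

$$\min f^\epsilon(x),\quad x\in R^n,\qquad g_i^\epsilon(x)=0\ \ (1\le i\le m),\qquad g_i^\epsilon(x)\le0\ \ (m<i\le p), \tag{1}$$

denoted $(1)_\epsilon$, whose data are of class $C^5$ in $(x,\epsilon)$. Fix a local solution $x^0$ of $(1)_0$, and discard the constraints that are not binding at $x^0$. Our first hypothesis is that

$$\nabla g_1^0(x^0),\dots,\nabla g_p^0(x^0)\ \text{ are linearly independent.} \tag{2}$$

Write $\lambda^0$ for the Lagrange multiplier, $H$ for the Hessian of the Lagrangian at $(x^0,\lambda^0)$, and $I_0^0=\{i>m;\ \lambda_i^0=0\}$. The critical cone is

$$\mathcal C=\{d;\ \nabla g_i^0(x^0)^td=0 \text{ for } i\notin I_0^0,\ \ \nabla g_i^0(x^0)^td\le0\text{ for } i\in I_0^0\}.$$

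Our second hypothesis is the standard second-order sufficiency condition:

$$d^tHd>0\quad\text{for all } d\in\mathcal C,\ d\ne0. \tag{3}$$

Our point of departure is the paper of Bonnans (Ref. 1). It uses the following result of Robinson (Ref. 2; see Ref. 1, Theorem 1.1).

**Theorem 1.1.** Under (2) and (3), there are $\alpha,a>0$ such that, for small $\epsilon$, the set $X_\epsilon$ of local solutions of $(1)_\epsilon$ with $\|x-x^0\|<\alpha$ is nonempty, and

$$\|x-x^0\|\le a\epsilon\quad\text{for all }x\in X_\epsilon. \tag{4}$$

The set $X_\epsilon$ is a single point under strict complementarity (Fiacco, Ref. 3) and, more generally, under the strong sufficiency condition (Jittorntrum, Ref. 4). Bonnans introduced an intermediate hypothesis. Consider the cones obtained from $\mathcal C$ when each of its inequalities is kept, deleted, or replaced by an equality. The *semistrong* condition asks that, whenever $d^tHd$ is nonnegative on one of these cones, it is positive on that cone outside the origin.

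**Theorem 1.2** (Ref. 1, Lemma 3.1 and Theorem 3.1). Under (2) and the semistrong condition, $X_\epsilon$ is finite for small $\alpha$ and $\epsilon$, and its points lie on finitely many $C^1$ curves issuing from $x^0$.

These curves come from the implicit function theorem. For analytic data, the values of the local solutions are therefore given by finitely many power series in $\epsilon$.

We determine the exact order up to which this last property survives without the semistrong condition. Under (2) and (3) alone, Theorem 3.1 provides a constant $C$ and finitely many polynomials $\pi$ of degree at most four such that, for small $\epsilon$, every $x\in X_\epsilon$ satisfies

$$-C\epsilon^{9/2}\le f^\epsilon(x)-\pi(\epsilon)\le C\epsilon^5 \tag{5}$$

for one of them. For polynomial data satisfying (2) and (3), the first fractional exponent of the value along a semialgebraic branch of local solutions can be any noninteger rational number $\rho\ge9/2$, and no other number.

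Second-order expansions of the *optimal* value are classical (Refs. 5–7). They rely on comparisons with feasible paths, which give no information on the other local minima. Second-order expansions of critical values are given in Ref. 8. The difficulty with nonglobal minima is a phenomenon found in Ref. 1: a branch of local solutions may be tangent to a *pseudo-solution* of the tangent quadratic problem that is only a saddle point of that problem. The same thing happens at the next order, so no growth condition is available for the limit problems (Example 4.1).

We use instead the following inequality, valid near any point $\xi^0$ for any polynomial $P$ of degree at most three:

$$|P(\xi)-P(\xi^0)|\le C\big(\|\nabla P(\xi)\|+\lambda_-(\xi)\big)^{3/2}. \tag{6}$$

Here $\lambda_-(\xi)\ge0$ is the negative part of the least eigenvalue of $\nabla^2P(\xi)$. Without $\lambda_-$, this is the form of the Łojasiewicz gradient inequality (Ref. 9), whose best exponent for cubics can be arbitrarily close to $1$ (Example 4.3). Ahmadi and Zhang (Ref. 10) showed that the exact second-order points of a cubic are much better behaved than its critical points: they form a spectrahedron. Inequality (6) concerns approximate second-order points. The repeated use of $2\times2$ minors in its proof is related in spirit to Sturm's error bounds for matrix inequalities (Ref. 11).

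Section 2 proves (6). Section 3 deduces (5). Section 4 shows that the exponent cannot be improved, and that local minimality and linear independence are both needed.

## 2. An Inequality for Cubic Polynomials

We use the following standard facts of semialgebraic geometry (Ref. 12).

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function of $\epsilon>0$ is, for small $\epsilon$, a convergent Puiseux series, which can be differentiated term by term. Its *order* is its least exponent.
- A polynomial has finitely many critical values.
- In a semialgebraic family of sets, the number of connected components is bounded.

All estimates refer to $\epsilon\downarrow0$, and $A\succeq B$ means that $A-B$ is positive semidefinite.

**Proposition 2.1.** Let $P$ be a polynomial of degree at most three, and let $\xi(\epsilon)\to\xi^0$ be a Puiseux curve such that

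$$\nabla P(\xi(\epsilon))=O(\epsilon),\qquad \nabla^2P(\xi(\epsilon))\succeq-O(\epsilon)I. \tag{7}$$

Then $P(\xi(\epsilon))-P(\xi^0)=O(\epsilon^{3/2})$.

The main point of the proof is that, in suitable coordinates, every monomial of $P-P(\xi^0)$ contains a variable that is $O(\epsilon^{1/2})$ along the curve. We begin by choosing the coordinates.

**Lemma 2.1.** It suffices to prove that $F(y)=O(\epsilon^{3/2})$ whenever $F$ is a cubic form and $y=(y_0,\dots,y_r)$ is a Puiseux curve whose coordinates have orders $0=a_0<a_1<\dots<a_r<1$, with

$$\nabla F(y)=O(\epsilon),\qquad\nabla^2F(y)\succeq-O(\epsilon)I. \tag{8}$$

**Proof.** We may take $\xi^0=0$ and $P(0)=0$. By (7), $\nabla P(0)=0$. Deleting from $\xi$ the terms of exponent at least $1$ preserves (7) and changes $P(\xi)$ by $O(\epsilon^2)$. If nothing is left, we are done.

Otherwise, list the remaining coefficient vectors of $\xi$ by increasing exponent, and keep each one that is independent of its predecessors. In the basis so obtained, the coordinates $y_1,\dots,y_r$ of $\xi$ have orders $0<a_1<\dots<a_r<1$. The restriction of $P$ to the span of this basis still satisfies (7). It is the sum $P_2+P_3$ of a quadratic and a cubic form. Set $F=y_0P_2+P_3$ and $y_0(\epsilon)=1$.

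By (7), the derivative of $F(y(\epsilon))$ is $O(\epsilon^{a_1})$, so $F(y)=o(\epsilon)$. Euler's identity gives $\partial_0F(y)=O(\epsilon)$, and then $\nabla^2F(y)y=2\nabla F(y)=O(\epsilon)$. Every vector $z$ can be written $z_0y+z'$, with $z'_0=0$ and $\|z'\|=O(\|z\|)$. Applying (7) to $z'$ gives the second part of (8). $\square$

Fix such $F$ and $y$. Let $T$ be the constant symmetric trilinear form $D^3F$, so that

$$6F(y)=T(y,y,y),\qquad 2\nabla F(y)=T(y,y,\cdot),\qquad\nabla^2F(y)=T(y,\cdot,\cdot).$$

Call $(i,j,k)$ a *term* if $T_{ijk}\ne0$; the indices may be repeated. Choose $C_0$ so that $M=\nabla^2F(y)+C_0\epsilon I\succeq\epsilon I$. Write $|z|_M=(z^tMz)^{1/2}$, and let $b_j$ be the order of $M_{jj}$.

**Lemma 2.2.** We have $0\le b_j\le1$. If $b_j<1$, there is a term $(j,j,k)$ with $a_k=b_j$. Every term $(i,j,k)$ satisfies

$$2a_i\ge b_j+b_k. \tag{9}$$

**Proof.** In $M_{jk}=\sum_iT_{ijk}y_i+C_0\epsilon\delta_{jk}$, the nonzero summands have distinct orders, so the order of the sum is the least of them. This gives the first two assertions. It also shows that $M_{jk}$ has order at most $a_i$ when $(i,j,k)$ is a term. Now use $M_{jk}^2\le M_{jj}M_{kk}$. $\square$

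Define a nonincreasing function on $[0,1]$ by

$$\varphi(\gamma)=\min\{a_j;\ b_j<\gamma\},\qquad\min\emptyset=1,$$

and set $s_0=0$, $t_\nu=\varphi(s_\nu)$, $s_{\nu+1}=\varphi(t_\nu)$. Then $t_0=1$, the sequence $s_\nu$ is nondecreasing, and $t_\nu$ is nonincreasing. Both are eventually constant, with final values $s_\infty,t_\infty$. By construction,

$$a_j<s_{\nu+1}\ \Rightarrow\ b_j\ge t_\nu,\qquad\qquad a_j<t_\nu\ \Rightarrow\ b_j\ge s_\nu. \tag{10}$$

Let $\theta$ be the largest real number not exceeding $1/2$ such that

$$4(s_{\nu+1}-\theta)\ge s_\nu-\theta,\qquad4(t_{\nu+1}-\theta)\ge t_\nu-\theta\qquad(\nu\ge0). \tag{11}$$

These conditions amount to finitely many upper bounds on $\theta$. They imply $s_1\ge3\theta/4$, $s_\infty\ge\theta$, and $t_\nu>\theta$ for all $\nu$. In particular $t_\infty>\theta$. From (10) for large $\nu$, and from (9) and (10) for $\nu=0$, we obtain

$$a_j\le\theta\ \Rightarrow\ b_j\ge\theta, \tag{12}$$

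$$(i,j,k)\text{ is a term and }a_i<s_1\ \Rightarrow\ a_j\ge1/2\text{ and }a_k\ge1/2. \tag{13}$$

We write $y\{a>\theta\}$ for the vector obtained from $y$ by keeping the coordinates with $a_j>\theta$ and setting the others to zero, and similarly for other conditions.

**Lemma 2.3.** Split the coordinates into two groups, and write accordingly $y=w+h$. Suppose that all orders in the first group are less than $1/2$, and that no term has its three indices in that group. Let $l$ be obtained from $w$ by deleting the coordinates of order less than $s_1$. Then $T(w,w,h)=T(y,l,l)$, and

$$T(y,l,l)+2T(y,h,h)=T(y,y,h)+T(h,h,h). \tag{14}$$

**Proof.** By (13), $T(w,w,h)=T(l,l,h)$. This equals $T(l,l,y)$, since $T(l,l,w)=0$. Both sides of (14) are then equal to $T(w,w,h)+2T(w,h,h)+2T(h,h,h)$. $\square$

**Lemma 2.4.** We have $\theta=1/2$.

**Proof.** Suppose that $\theta<1/2$. Adding the inequalities (11) and using $s_0+t_0=1$, we get

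$$s_\nu+t_\nu>2\theta\quad\text{for all }\nu. \tag{15}$$

Write $A\approx B$ for $A-B=o(\epsilon^{3\theta})$. If $z$ and $z'$ are $O(\epsilon^{3\theta/4})$, then $z^tMz'\approx T(y,z,z')$, because $1+3\theta/2>3\theta$. Call $z$ *small* if $z=O(\epsilon^{3\theta/4})$ and $|z|_M^2\approx0$. Sums and differences of small vectors are small. Put

$$h=y\{a>\theta\},\qquad h_\nu=y\{\theta<a<t_\nu\}\ \ (\nu\ge0),\qquad l_\nu=y\{s_\nu\le a\le\theta\}\ \ (\nu\ge1).$$

All these vectors are $O(\epsilon^{3\theta/4})$, and $h_0=h$. We shall show that they are all small, and that this contradicts the maximality of $\theta$.

*Step 1. No term has its three orders at most $\theta$.*

By (12) and (9), the three orders of such a term would equal $\theta$. The term would thus be $(u,u,u)$, with $a_u=\theta$. We claim that every other term $(u,j,k)$, say with $a_j\le a_k$, satisfies $a_j+a_k>2\theta$.

This is clear if $a_j\ge\theta$, since the orders are distinct. If $a_j<\theta$, choose $\nu$ with $s_\nu\le a_j<s_{\nu+1}$. Then $b_j\ge t_\nu$ by (10), and $b_k\le2\theta-t_\nu<s_\nu$ by (9) and (15). Hence $a_k\ge t_\nu$ by (10), and $a_j+a_k\ge s_\nu+t_\nu>2\theta$.

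It follows that $\partial_uF(y)$ has order exactly $2\theta<1$, contrary to (8).

*Step 2. The vector $h$ is small.*

By Step 1, Lemma 2.3 applies with $w=y-h$ and $l=l_1$. The right side of (14) is $o(\epsilon^{1+\theta})+o(\epsilon^{3\theta})$. Hence $|l_1|_M^2+2|h|_M^2\approx0$.

*Step 3. If $h_\nu$ is small, so are $l=l_{\nu+1}$ and $g=h_{\nu+1}$.*

We claim that

$$T(y,l,l)\approx T(h_\nu,l,l), \tag{16a}$$

$$T(y,g,g)\approx T(l,g,g), \tag{16b}$$

$$T(y,l,h_\nu)\approx T(l,l,h_\nu)+T(g,l,g). \tag{16c}$$

Expand each left side as a sum over terms $(i,j,k)$, the three indices coming from the three arguments in that order. Only terms with $a_i+a_j+a_k\le3\theta$ need be considered.

In (16a), Step 1 gives $a_i>\theta$. By (11) and (15),

$$a_i\le3\theta-2s_{\nu+1}\le(3\theta-s_\nu)/2<(\theta+t_\nu)/2<t_\nu.$$

In (16b), we have $b_j,b_k\ge s_{\nu+1}$ by (10), so $a_i\ge s_{\nu+1}$ by (9). Also $a_i<\theta$, since $a_j,a_k>\theta$.

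In (16c), $a_i<s_{\nu+1}$ is impossible, because (9) and (10) would give $2\theta\ge2a_j\ge t_\nu+s_\nu$. The indices with $s_{\nu+1}\le a_i\le\theta$ contribute $T(l,l,h_\nu)$. If $a_i>\theta$, then

$$a_i+a_k\le3\theta-s_{\nu+1}<\theta+t_{\nu+1}$$

by (15). So both $a_i$ and $a_k$ lie in $(\theta,t_{\nu+1})$, and these indices contribute $T(g,l,g)$.

This proves (16). Consequently,

$$|l|_M^2+|g|_M^2\approx l^tMh_\nu\le\tfrac12|l|_M^2+\tfrac12|h_\nu|_M^2,$$

and $l$ and $g$ are small. By induction, all the $h_\nu$ and $l_\nu$ are small.

*Step 4. The contradiction.*

Since $\theta<1/2$, one of the inequalities (11) is an equality. Thus $4\gamma_2=3\theta+\gamma_0$, where for some $\nu$

$$(\gamma_0,\gamma_1,\gamma_2)=(s_\nu,t_\nu,s_{\nu+1})\quad\text{or}\quad(\gamma_0,\gamma_1,\gamma_2)=(t_\nu,s_{\nu+1},t_{\nu+1}).$$

In both cases $\gamma_1=\varphi(\gamma_0)$ and $\gamma_2=\varphi(\gamma_1)<1$. So there is $j$ with $a_j=\gamma_2$ and $b_j<\gamma_1\le1$. By Lemma 2.2, there is a term $(j,j,k)$ with $a_k=b_j$. As $a_k<\varphi(\gamma_0)$, we have $b_k\ge\gamma_0$.

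Let $e_k$ be the $k$th basis vector, and let $v=y\{a\ge\gamma_2\}$. Every index $i$ occurring in $y-v$ has $b_i\ge\gamma_1>a_k$. By (9), $T(y-v,y-v,e_k)=0$, that is,

$$T(v,v,e_k)=2T(y,v,e_k)-T(y,y,e_k). \tag{17}$$

The left side has order exactly $2\gamma_2$, because $T_{jjk}y_j^2$ is its only summand of least order. We show that the right side is $o(\epsilon^{2\gamma_2})$. For any small $z$,

$$|T(y,z,e_k)|\le|z|_M|e_k|_M+O(\epsilon^{1+3\theta/4})=o(\epsilon^{2\gamma_2}), \tag{18}$$

since $2\gamma_2\le(3\theta+b_k)/2\le(3\theta+1)/2<1+3\theta/4$.

In the first case, $\gamma_0\le\gamma_2$ gives $\gamma_2\le\theta$. Then $v=l_{\nu+1}+h$ is small, and $T(y,y,e_k)=O(\epsilon)=o(\epsilon^{2\gamma_2})$.

In the second case, $v=h-h_{\nu+1}$ is small. Inequality (9) for the term $(j,j,k)$ gives

$$a_k=b_j\le2a_j-b_k\le2\gamma_2-\gamma_0=(3\theta-t_\nu)/2<1/2.$$

The coordinates occurring in $y-l_1-h$ have order less than $s_1$. Hence (13) gives $T(y,y,e_k)=T(y,l_1+h,e_k)$, which is $o(\epsilon^{2\gamma_2})$ by (18).

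In both cases, (17) is contradicted. $\square$

**Proof of Proposition 2.1.** By Lemma 2.4, (12), and (9), no term has its three orders less than $1/2$. Apply Lemma 2.3 with $h=y\{a\ge1/2\}$. The right side of (14) is $O(\epsilon^{3/2})$. Since $s_1\ge3/8$, both $T(y,l,l)$ and $T(y,h,h)$ are at least $-O(\epsilon^{7/4})$ by (8). Therefore both are $O(\epsilon^{3/2})$. Finally,

$$6F(y)=3T(y,l,l)+3T(y,h,h)-2T(h,h,h)=O(\epsilon^{3/2}).\qquad\square$$

**Corollary 2.1.** For every polynomial $P$ of degree at most three and every $\xi^0$, there is $C$ such that (6) holds near $\xi^0$.

**Proof.** Put $\delta=\|\nabla P\|+\lambda_-$. The claim is trivial if $\delta(\xi^0)>0$. Otherwise, choose a closed ball around $\xi^0$ in which all critical points have the value $P(\xi^0)$. Select semialgebraically a maximizer $\xi(\epsilon)$ of $|P-P(\xi^0)|$ over the points of the ball where $\delta\le\epsilon$. Its limit is a critical point, so the maximum is $O(\epsilon^{3/2})$ by Proposition 2.1. This is (6). $\square$

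The polynomial $P(\xi)=\xi^3$, with $\xi>0$, shows that the exponent $3/2$ cannot be increased.

## 3. Values of the Local Solutions under the Standard Sufficiency Condition

We first treat a perturbed cubic, and then reduce $(1)_\epsilon$ to that case.

**Proposition 3.1.** Let $P$ and $R$ be polynomials in $r$ variables, of degrees at most three and four. For $K>0$, set $\Phi_\epsilon=P+\epsilon R$ and

$$Z_\epsilon=\{\xi;\ \|\xi\|\le K,\ \ \|\nabla\Phi_\epsilon(\xi)\|\le K\epsilon^2,\ \ \nabla^2\Phi_\epsilon(\xi)\succeq-K\epsilon^2I\}.$$

There are a constant $C$ and finitely many affine functions $L$ such that, for small $\epsilon>0$, each $\xi\in Z_\epsilon$ satisfies

$$-C\epsilon^{3/2}\le\Phi_\epsilon(\xi)-L(\epsilon)\le C\epsilon^2 \tag{19}$$

for one of them. Their number is bounded in terms of $r$ only.

**Proof.** Consider first a semialgebraic curve $\xi(\epsilon)\in Z_\epsilon$. It is a bounded Puiseux curve, so $\epsilon\xi'\to0$. Put $W=\Phi_\epsilon(\xi)$ and $e=\nabla\Phi_\epsilon(\xi)$. Then $e=O(\epsilon^2)$, $e'=O(\epsilon)$, and

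$$W'=R(\xi)+e^t\xi'=R(\xi)+o(\epsilon).$$

Thus $W'$ has a finite limit. Either $W=L+O(\epsilon^2)$ with $L$ affine, and (19) holds, or

$$W=L+\kappa\epsilon^\rho+o(\epsilon^\rho),\qquad\kappa\ne0,\quad1<\rho<2.$$

In the latter case,

$$R(\xi)=L'+\kappa\rho\epsilon^{\rho-1}+o(\epsilon^{\rho-1}),\qquad P(\xi)=L(0)+\kappa(1-\rho)\epsilon^\rho+o(\epsilon^\rho).$$

The curve satisfies (7), so Proposition 2.1 gives $\rho\ge3/2$. Moreover, $e'=\nabla^2\Phi_\epsilon(\xi)\xi'+\nabla R(\xi)$, whence

$$\frac{d}{d\epsilon}R(\xi)=(e')^t\xi'-(\xi')^t\nabla^2\Phi_\epsilon(\xi)\xi'\le O(\epsilon\|\xi'\|)+K\epsilon^2\|\xi'\|^2=o(1).$$

The left side is equivalent to $\kappa\rho(\rho-1)\epsilon^{\rho-2}$, so $\kappa<0$. This proves (19) along the curve.

Now consider the compact set $\Phi_\epsilon(Z_\epsilon)$. By cell decomposition it is, for small $\epsilon$, the union of a fixed number of disjoint intervals $[W_-(\epsilon),W_+(\epsilon)]$, possibly reduced to points, with semialgebraic endpoints. Their number is at most the number of connected components of $Z_\epsilon$, which is bounded in terms of $r$.

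Any semialgebraic function with values in one of these intervals lifts to a semialgebraic curve in $Z_\epsilon$. So it satisfies (19) for some affine function. Let $L_-$ and $L_+$ be the affine functions obtained for the two endpoints. If they were different, then $W_-+\epsilon^{5/4}$ would lie in the interval for small $\epsilon$, and it satisfies (19) for no affine function. Hence $L_-=L_+$, and (19) holds on the whole interval. $\square$

**Theorem 3.1.** Let the data be of class $C^5$, and let the local solution $x^0$ satisfy (2) and (3). There are a constant $C$ and a finite set $\Pi$ of polynomials of degree at most four such that, for small $\epsilon>0$, each $x\in X_\epsilon$ satisfies

$$-C\epsilon^{9/2}\le f^\epsilon(x)-\pi(\epsilon)\le C\epsilon^5$$

for some $\pi\in\Pi$. The cardinality of $\Pi$ is bounded in terms of $n$ only.

**Proof.** There are at most $2^n$ possible sets of binding constraints. It suffices to treat the points of $X_\epsilon$ with a given binding set $J$. We may assume that such points exist for arbitrarily small $\epsilon$.

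By (2), we can choose a linear map $B$ such that $x\mapsto(g_J^\epsilon(x),B(x-x^0))$ is a local diffeomorphism at $x^0$. Let $X(u,\epsilon)$ be the inverse image of $(0,u)$, and set $G(u,\epsilon)=f^\epsilon(X(u,\epsilon))$. This function is $C^5$.

A point of $X_\epsilon$ with binding set $J$ has the form $X(\epsilon y,\epsilon)$, where $y$ is bounded uniformly in $\epsilon$ by (4). The other constraints are inactive there, so $y$ is an unconstrained local minimizer of $G(\epsilon\,\cdot\,,\epsilon)$. Passing to the limit gives $\nabla_uG(0,0)=0$. Taylor's formula therefore reads

$$G(\epsilon y,\epsilon)=G_0+\epsilon G_1+\epsilon^2G_2(y)+\epsilon^3G_3(y)+\epsilon^4G_4(y)+O(\epsilon^5). \tag{20}$$

Here $G_0,G_1$ are constants, and $G_k$ is a polynomial of degree at most $k$. The remainder and its first two derivatives in $y$ are $O(\epsilon^5)$ on bounded sets.

At the local minimizers under consideration, $\nabla G_2(y)=O(\epsilon)$. Taking a limit point, we see that $G_2$ has a critical point $d$. Let $A=\nabla^2G_2$, and let $A^+$ be its pseudo-inverse. For $\epsilon>0$, the formula

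$$y=d+\xi+\epsilon\big(z-A^+\nabla G_3(d+\xi)\big),\qquad\xi\in\ker A,\quad z\in(\ker A)^\perp,$$

defines a smooth change of variables. Since $A(y-d)=O(\epsilon)$, the local minimizers correspond to uniformly bounded $(\xi,z)$. Put

$$P(\xi)=G_3(d+\xi),\qquad R(\xi)=G_4(d+\xi)-\tfrac12\nabla G_3(d+\xi)^tA^+\nabla G_3(d+\xi).$$

These polynomials have degrees at most three and four. After substitution, (20) becomes

$$G_0+\epsilon G_1+\epsilon^2G_2(d)+\epsilon^3\big(P(\xi)+\epsilon R(\xi)\big)+\tfrac12\epsilon^4z^tAz+O(\epsilon^5). \tag{21}$$

The estimate of the remainder again holds for its first two derivatives in $(\xi,z)$.

At a local minimizer, stationarity in $z$ gives $z=O(\epsilon)$, so the term $\epsilon^4z^tAz$ is absorbed in the remainder. The first- and second-order necessary conditions in $\xi$ give $\xi\in Z_\epsilon$ for a suitable fixed $K$. Proposition 3.1 now yields the result, with the polynomials

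$$\pi(\epsilon)=G_0+\epsilon G_1+\epsilon^2G_2(d)+\epsilon^3L(\epsilon).\qquad\square$$

**Corollary 3.1.** Under the hypotheses of Theorem 3.1, let $x^\epsilon\in X_\epsilon$ be such that $f^\epsilon(x^\epsilon)$ is continuous for small $\epsilon>0$. Then (5) holds along $x^\epsilon$ with a single polynomial $\pi$. If $f^\epsilon(x^\epsilon)$ is a Puiseux series, all its noninteger exponents are at least $9/2$.

**Proof.** Two distinct members of $\Pi$ differ by at least a positive multiple of $\epsilon^4$. The bands defined by (5) are therefore disjoint for small $\epsilon$, and a continuous function stays in one of them. $\square$

**Remark 3.1.** Condition (3) was used only through (4). Under (2) alone, the conclusion of Theorem 3.1 holds, for each fixed $a$, for all local solutions with $\|x-x^0\|\le a\epsilon$.

## 4. Examples

In all the examples the data are polynomial, $x^0=0$, and $\lambda^0=0$. The critical cone is the nonnegative orthant, on which the quadratic part of $f^0$ is positive outside the origin, so (3) holds. In the first three examples, the only constraints are the nonnegativity of the variables, so (2) holds as well.

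**Example 4.1.** The exponent $9/2$ is attained, and this can happen on a branch that is tangent to a saddle point of the tangent quadratic problem. Minimize, over $x\ge0$,

$$f^\epsilon(x)=(x_1+x_2-2\epsilon)^2+(x_1-\epsilon)^3-3\epsilon^3(x_1-\epsilon)+x_3^2+2x_3(x_1-\epsilon).$$

With $s=x_1-\epsilon$ and $\sigma=x_1+x_2-2\epsilon$, the cost is $\sigma^2+(s^3-3\epsilon^3s)+x_3(x_3+2s)$. Hence

$$x^\epsilon=(\epsilon+\epsilon^{3/2},\ \epsilon-\epsilon^{3/2},\ 0)^t$$

is a strict local solution for small $\epsilon>0$, and $f^\epsilon(x^\epsilon)=-2\epsilon^{9/2}$.

Up to a constant, the tangent quadratic problem is

$$\min\ (d_1+d_2-2)^2+d_3^2+2d_3(d_1-1),\qquad d\ge0.$$

The tangent $(1,1,0)^t$ of the branch is not a local solution of this problem, since the cost at $(1-\tau,1+\tau,\tau)^t$ is $-\tau^2$. The cubic $P$ of (21) is $(d_1-1)^3$ on the line $d_1+d_2=2$, $d_3=0$, and it has no local minimum there either.

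Deleting $x_3$ gives the same value with $\operatorname{card}(I_0^0)=2$. This is the least possible cardinality, because (3) coincides with the strong condition when $\operatorname{card}(I_0^0)\le1$.

**Example 4.2.** Every rational exponent greater than $9/2$ also occurs. Here and below we use a chain of quadratic relations, a familiar device for producing large Łojasiewicz exponents (see Ref. 13). Fix integers $k\ge1$ and $1\le q\le N$. Minimize, over $(x_0,\dots,x_N,z)\ge0$,

$$f^\epsilon=\Big(z+\sum_{j=0}^Nx_j-\epsilon\Big)^2+\sum_{j=1}^{N-1}(\epsilon x_{j+1}-x_1x_j)^2+\epsilon^2x_N^2+z^3-3\epsilon^{k+1}zx_q.$$

Put $x_j=\epsilon\tau_j$ for $j\ge1$, and define

$$S(\tau)=\sum_{j=1}^{N-1}(\tau_{j+1}-\tau_1\tau_j)^2+\tau_N^2,\qquad\delta=\epsilon^{(3k-2)/2},\qquad\psi(\tau)=S(\tau)-2\delta\tau_q^{3/2}.$$

On the feasible set, $f^\epsilon\ge\epsilon^4\psi(\tau)$. Equality holds when $z=(\epsilon^{k+2}\tau_q)^{1/2}$ and the first square vanishes.

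Select semialgebraically a minimizer $\tau^\epsilon$ of $\psi$ on $[0,1]^N$. Since $S$ vanishes only at the origin, $\tau^\epsilon\to0$. The corresponding point has $x_0>0$, and it is a local solution $x^\epsilon$ with value $\epsilon^4\psi(\tau^\epsilon)$.

Let $\beta=3q/(4N)$. On the cube, $|\tau_j-\tau_1^j|\le NS^{1/2}$ and $\tau_N\le S^{1/2}$, so $\tau_q\le CS^{q/(2N)}$. Therefore

$$\psi\ge S-C'\delta S^\beta\ge-C''\delta^{1/(1-\beta)}.$$

Conversely, taking $\tau_j=\sigma^j$ with $\sigma^{2N}=\delta^{1/(1-\beta)}$ gives $\psi=-\delta^{1/(1-\beta)}$. Thus $f^\epsilon(x^\epsilon)$ has order exactly

$$\rho=4+\frac{3k-2}{2(1-\beta)}.$$

As $\beta$ ranges over the rationals in $(0,3/4]$ and $k$ over the positive integers, $\rho$ takes every rational value greater than $9/2$. Together with Example 4.1 and Corollary 3.1, this proves the description of the fractional exponents given in Section 1.

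For $k=q=1$, the same estimates show that $x_1^\epsilon$ has order $1+1/(4N-3)$. So the solutions themselves can have fractional exponents arbitrarily close to $1$.

**Example 4.3.** Theorem 3.1 does not extend to stationary points. Let $N\ge4$, and consider, over $(x_0,\dots,x_N,z_1,\dots,z_{N-1})\ge0$,

$$f^\epsilon=\Big(\sum_{j=0}^Nx_j+\sum_{j=1}^{N-1}z_j-2\epsilon\Big)^2+\sum_{j=1}^{N-1}z_j(x_1x_j-\epsilon x_{j+1})+\epsilon^2x_N-N\epsilon^3x_1.$$

Set $\sigma=\epsilon^{1/(N-1)}$, and take $x_j=\epsilon\sigma^j$ and $z_j=\epsilon\sigma^{N-1-j}$ for $j\ge1$. Choose $x_0>0$ so that the square vanishes. Direct differentiation shows that $\nabla f^\epsilon=0$ at this point. Its value is

$$-(N-1)\,\epsilon^{4+1/(N-1)}. \tag{22}$$

Hence no exponent greater than $4$ is valid for stationary points in all dimensions.

The associated cubic is $P=\tau_N+\sum_j\zeta_j(\tau_1\tau_j-\tau_{j+1})$. Along $\tau_j=\sigma^j$, $\zeta_j=\sigma^{N-1-j}$, we have $P=\sigma^N$ and $\|\nabla P\|=N\sigma^{N-1}$. So, without the term $\lambda_-$, inequality (6) fails for every exponent greater than $N/(N-1)$.

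**Example 4.4.** Hypothesis (2) cannot be replaced by the Mangasarian–Fromovitz condition together with uniqueness of the multiplier. Let $N\ge4$, and consider

$$\min\ \Big(z+\sum_{j=0}^Nx_j-\epsilon\Big)^2+N\epsilon z+\epsilon^2x_N-N\epsilon^3x_1,$$

$$\text{s.t.}\quad(x_0,\dots,x_N,z)\ge0,\qquad x_1x_j-\epsilon x_{j+1}-z\le0\quad(1\le j\le N-1).$$

At the origin, for $\epsilon=0$, the gradient of the cost vanishes and each constraint gradient is the negative of a basis vector. Thus the Mangasarian–Fromovitz condition holds, and zero is the only multiplier.

For a feasible point, put $x_j=\epsilon\tau_j$, $z=\epsilon^2\omega$, and $\sigma=\min(\tau_1,1)$. The constraints give $\tau_{j+1}\ge\sigma\tau_j-\omega$, so $\tau_N\ge\sigma^N-(N-1)\omega$. Consequently,

$$\epsilon^{-3}f^\epsilon\ge\epsilon^{-1}\max(\tau_1-1,0)^2+\sigma^N-N\epsilon\tau_1.$$

For small $\epsilon$, the right side is positive when $\tau_1>1$. For $\tau_1\le1$, it is least at $\tau_1=\epsilon^{1/(N-1)}$. This least value is attained by taking $z=0$, $\tau_j=\tau_1^j$ for $j\ge1$, and $x_0=\epsilon-\sum_{j\ge1}x_j$. We obtain a global solution of size $O(\epsilon)$ whose value is (22), and (5) fails.
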